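# An optimal approximation algorithm for the metric max–min clustering problem with a fixed number of clusters of given sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the METRIC MAX–MIN CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES one must choose disjoint clusters of sizes $c_1,\dots,c_p$ in a finite metric space, so that the smallest distance inside a cluster is as large as possible. For every fixed $p$ we give a deterministic polynomial-time $\frac12$-approximation algorithm. The sizes are arbitrary and are met exactly, and the clusters need not cover the space. No better ratio is possible unless P = NP. When $p$ is part of the input we obtain the ratio $\frac13$ with exact sizes, and the ratio $\frac12$ when only lower bounds on the partial sums of the sizes are enforced.

*Keywords:* Approximation algorithms; Maximum dispersion; Anticlustering; Colorings with given class sizes

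## 1. Introduction

This paper deals with the METRIC MAX–MIN CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES. An instance is a set $V$ of $n$ points with nonnegative symmetric distances $w(u,v)$ obeying the triangle inequality, and positive integers $c_1,\dots,c_p$, not all equal to 1, whose sum is at most $n$. A solution consists of disjoint clusters of these sizes. Its value is the smallest distance between two points of the same cluster, and $opt$ denotes the largest possible value.

Hassin and Rubinstein [7] considered the same input, with the sum of the distances inside the clusters as the objective. Their ratio tends to $\frac12$ as the clusters grow. The max–min objective is the other standard measure of diversity within groups [4,5], and it is the only one treated here.

For $p=1$ the greedy algorithm has ratio $\frac12$, and this is best possible [12]. When $\sum_i c_i=n$, the case $p=2$ was recently solved exactly [14,15], while $p\ge3$ is NP-hard. When $\sum_i c_i=n$ and all sizes are equal, the ratio $\frac12$ follows from the algorithmic Hajnal–Szemerédi theorem [6,8,9], as explained below. We know of no published guarantee for three or more clusters of arbitrary sizes. A related problem asks for a single dispersed set with quotas on given groups of points. There, local search gives the ratio $\frac16$ for a fixed number of groups [11] and $\frac12$ for two groups [2].

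Our main result is a $\frac12$-approximation algorithm for every fixed $p$ and arbitrary sizes (Theorem 1). This determines the approximability of the problem for each fixed number of clusters. The exponent in the running time grows very fast with $p$, so the algorithm is of theoretical interest only. When $p$ is part of the input we give two simple polynomial algorithms. One has ratio $\frac13$ (Theorem 2). The other has ratio $\frac12$ and guarantees $|C_1|+\dots+|C_j|\ge c_1+\dots+c_j$ for all $j$ (Theorem 3). We do not determine whether $\frac12$ is attainable with exact sizes and unbounded $p$.

We first translate the problem to graphs. In a graph $G$, let $N(v)$ and $N[v]$ be the open and closed neighborhoods of $v$. Let $N[S]=\bigcup_{v\in S}N[v]$ and $d_S(v)=|N[v]\cap S|$. A *coloring* is a sequence $C=(C_1,\dots,C_p)$ of disjoint independent sets, which need not cover $G$. It is *exact* if $|C_i|=c_i$ for all $i$. A *spread solution* is an exact coloring $(O_1,\dots,O_p)$ such that every closed neighborhood contains at most one vertex of each $O_i$.

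Suppose that we join two points when their distance is less than $opt/2$. By the triangle inequality, an optimal solution is a spread solution in this graph; the same observation underlies the ball constraints of [1]. Conversely, an exact coloring has value at least $opt/2$. There are $O(n^2)$ candidates for $opt$, so it suffices to solve the following problem:

> Given a graph that has a spread solution, find an exact coloring.

If $\sum_i c_i=n$, the maximum degree $\Delta$ is less than $p$, so the Hajnal–Szemerédi theorem applies to equal sizes. Birken [3] extended that theorem to arbitrary sizes not exceeding $\lfloor n/(\Delta+1)\rfloor$, but our clusters may be much larger.

Fix a spread solution, and let $O=\bigcup_i O_i$. For a nonempty set $J\subseteq\{1,\dots,p\}$ write $j=|J|$, $c(J)=\sum_{i\in J}c_i$, $O_J=\bigcup_{i\in J}O_i$ and $C_J=\bigcup_{i\in J}C_i$. Then

$$d_{O_J}(v)\le j\quad\text{for every vertex } v. \tag{1}$$

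To compare a coloring $C$ with the spread solution, define

$$X=C_J\setminus O_J,\quad Y=O_J\setminus C_J,\quad Z=\{v\in C_J\cap O_J: d_{C_J}(v)<j\},\quad R=(C_J\cap O_J)\setminus Z.$$

The *$J$-charge* of a vertex $v$ is

$$
\begin{cases}
j-d_{O_J}(v) & v\in X,\\
d_X(v)+d_R(v)-j & v\in Y,\\
d_X(v) & v\in Z,\\
d_X(v)-d_Y(v) & v\in R,\\
0&\text{otherwise.}
\end{cases}
$$

**Lemma 1.** *The $J$-charges sum to $j(|C_J|-c(J))$. Only vertices of $Y$ can have a negative charge, and no charge is less than $-j$.*

**Proof.** Let $e(S,T)$ count the edges between disjoint sets $S$ and $T$. The total charges of $X$, $Y$, $Z$ and $R$ are, respectively,

$$j|X|-e(X,Y)-e(X,Z)-e(X,R),\qquad e(X,Y)+e(R,Y)-j|Y|,$$
$$e(X,Z),\qquad e(X,R)-e(R,Y).$$

They add up to $j(|X|-|Y|)=j(|C_J|-c(J))$. By (1) the charges in $X$ are nonnegative. For $v\in R$ the charge equals $d_{C_J}(v)-d_{O_J}(v)\ge j-j=0$. The remaining claims are immediate. $\square$

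Let $v\notin C_J$ and $i\in J$. Suppose that each neighbor of $v$ in $C_i$ has no neighbor in some other class with index in $J$. We can move each of these neighbors to such a class, since they are pairwise nonadjacent. We can then put $v$ in $C_i$, removing it from its former class if it had one. We call this a *$J$-insertion* of $v$. It adds $v$ to $C_J$, and it removes no vertex from $C_{J'}$ for any $J'\supseteq J$. The case of a single neighbor is a step in the proof of Kierstead and Kostochka [8].

**Lemma 2.** *If the $J$-charge of $v$ is negative, then $v\in O$, and there is a $J$-insertion of $v$ that recolors only vertices of $N[v]\cap O$.*

**Proof.** By Lemma 1, $v\in Y$, and $v$ has fewer than $j$ neighbors in $X\cup R$. Hence, for some $i\in J$, all its neighbors in $C_i$ belong to $Z\subseteq O$. For $z\in Z$ the set $N[z]$ contains fewer than $j$ vertices of $C_J$, so it misses a class with index in $J$. $\square$

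## 2. The algorithm

Call a nonempty set $J\subseteq\{1,\dots,p\}$ *relevant* if $c(J)<|V(G)|$. If $\sum_i c_i<|V(G)|$, all nonempty sets are relevant. If $\sum_i c_i=|V(G)|$, the relevant sets are the nonempty proper subsets.

Algorithm *Spread* is shown in Fig. 1. It is based on a dichotomy. Either some relevant $O_J$ can be recovered from a bounded number of guessed vertices, and the instance splits in two, or every relevant $O_J$ can be enlarged at many places. In the second case we show that local search reaches the exact sizes.

For a graph $G'$, an integer $j$ and vertex sets $B,Q_0$, define $\mathrm{Core}(G',j,B,Q_0)$ as follows. Let $\Sigma$ be the set of vertices $v\notin N[B]$ for which $N[v]$ is a clique with more than $j$ vertices. Divide $\Sigma$ into *twin classes* of vertices with equal closed neighborhoods. Take $j$ arbitrary vertices from each twin class, or the whole class if it is smaller. The core consists of these vertices, of $Q_0$, and of all vertices outside $N[B]\cup N[\Sigma]$.

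The algorithm uses a constant $L$, depending only on $p$, which is specified below.

```
Spread
  input    A graph G and positive integers c_1, ..., c_p.
  returns  An exact coloring of G, or failure.
  begin
    if p = 0 then return the empty coloring.
    for every F ⊆ F' ⊆ V(G) with |F'| ≤ L
      G' := G − (N[F] \ F').
      C := (∅, ..., ∅).
      while some coloring of G' differs from C on at most L vertices
            and has a larger value of Σ_i min{|C_i|, c_i}
        Replace C by that coloring.
        Uncolor vertices so that each C_i has size min{|C_i|, c_i}.
      if C is exact then return C.
      for every relevant J and all B, Q_0 ⊆ V(G') with |B|, |Q_0| ≤ L
        Q := Core(G', |J|, B, Q_0).
        if |Q| = c(J) then
          Run Spread on G'[Q] with the sizes c_i, i ∈ J.
          Run Spread on G' − Q with the sizes c_i, i ∉ J.
          if both succeed then return the union of their colorings.
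    return failure.
  end Spread
```

Fig. 1. Algorithm *Spread*.

The constants are chosen in the following order. For an integer $r\ge0$ let $r^+=r+3(p+2)^r+3$. Put $\rho_0=3$, $\rho_{k+1}=\rho_k^+$, and

$$\rho=\rho_p,\qquad \beta=(p+2)^{2\rho+1},\qquad \Omega=\{-\beta,\dots,\beta\}^p .$$

In a sum of vectors we always allow repetitions, and $e_1,\dots,e_p$ are the unit vectors. Since $\Omega$ is finite, there is a positive integer $\sigma$ with the following two properties for every $\Gamma\subseteq\Omega$.

- If some sum of vectors of $\Gamma$ is positive in all coordinates, then there is such a sum with at most $\sigma$ terms.
- If $e_i-e_k$ is a sum of vectors of $\Gamma$, then it is such a sum with at most $\sigma$ terms.

Finally, let

$$M=(\sigma+1)\beta,\qquad K=((p+2)\beta)^pM|\Omega|+1,\qquad L=p(1+p^2)2^{p+1}K\beta .$$

In particular $L\ge\sigma\beta+1$.

From now on $G$ has a spread solution $(O_1,\dots,O_p)$. A *$J$-witness* is a set of vertices outside $O_J$ of one of two kinds:

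1. A single vertex $s$ such that $N(s)\cap O_J$ is not a clique of exactly $j$ vertices.
2. Two distinct nonadjacent vertices $s,s'$ such that $N(s)\cap O_J=N(s')\cap O_J$ is a clique of $j$ vertices.

In both cases we call $s$ the *center*.

The following process specifies the guess $F,F'$ that we analyze. It maintains a set $W$, initially empty, the graph $H=G[O\cup W]$, and the set $F$ of vertices within distance $2\rho$ of $W$ in $H$. Suppose that fewer than $K$ witnesses have been chosen for some relevant $J$, and that the current graph contains a $J$-witness disjoint from $F$. Choose it, add its vertices to $W$, update $H$ and $F$, and delete all neighbors of $F$ outside $O\cup W$. Repeat this as long as possible.

A vertex of a new witness either lies in $O\setminus F$, or lies outside $H$ and has no neighbor in $F$. Thus the new witness is at distance more than $2\rho$ from the earlier ones in the new graph $H$, and the balls of radius $2\rho$ around the earlier ones do not change. Let $G'$ be the final graph. It contains $H$ as an induced subgraph, and $(O_1,\dots,O_p)$ is still a spread solution in it. Moreover:

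(a) Different chosen witnesses are at distance more than $2\rho$ in $H$.

(b) All neighbors of $F$ in $G'$ belong to $H$.

(c) The maximum degree of $H$ is at most $p+1$.

To see (c), use (1) and (a). A vertex of $O$ has at most $p-1$ neighbors in $O$ and at most two in $W\setminus O$. A vertex of $W\setminus O$ has at most $p$ neighbors in $O$ and none in $W\setminus O$.

Write $D(b,r)$ for the ball of radius $r$ around $b$ in $H$. By (c), $|D(b,r)|\le(p+2)^r$. Let $F'$ be the closed neighborhood of $F$ in $H$. Then $|F'|\le 2^{p+1}K\beta$, and $G'$ is exactly the graph that the algorithm builds from $F,F'$. In Lemmas 3–7, all neighborhoods, colorings and charges refer to $G'$.

**Lemma 3.** *Suppose that fewer than $K$ witnesses were chosen for a relevant set $J$. Then there are sets $B,Q_0$ of size at most $L$, and a spread solution $(O'_1,\dots,O'_p)$ of $G'$, such that $\mathrm{Core}(G',j,B,Q_0)=O'_J$.*

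**Proof.** Every $J$-witness in $G'$ meets $F$. By (1), a clique of $j$ vertices in $O_J$ is a component of $G'[O_J]$. Call it a *block* if it has a neighbor outside $O_J$. For $x\notin O_J\cup F$, the set $P(x)=N(x)\cap O_J$ is a block, because $\{x\}$ is not a witness.

Let $B$ be the union of $F$ and the blocks that meet $N[F]$, and let $Q_0=O_J\cap N[B]$. By (1), $|B|\le(1+j^2)|F|$ and $|Q_0|\le j|B|$, so both sizes are at most $L$. Call the other blocks *regular*. They are disjoint from $N[B]$.

Let $P$ be a regular block. A neighbor $x\notin O_J$ of $P$ is not in $F$, and hence $P(x)=P$. Any two such neighbors are adjacent, since otherwise they form a witness disjoint from $F$. Therefore $N[P]$ is a clique with more than $j$ vertices, and $N[u]=N[P]$ for every $u\in P$. Thus $P$ lies in one twin class of $\Sigma$.

Conversely, let $v\in\Sigma$. If $v\notin O_J$, then $P=P(v)$ is regular, because $v\notin N[B]$. We have $N[P]\subseteq N[v]$, and the reverse inclusion holds because $N[v]$ is a clique containing $P$. If $v\in O_J$, then by (1) it has a neighbor $x\notin O_J$. Since $v\notin N[B]$, we have $x\notin F$, and the block $P(x)$, which contains $v$, is regular. In both cases $v$ is in the twin class of a regular block.

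Hence each twin class meets $O_J$ in exactly one regular block, and $O_J\cap N[\Sigma]$ is the union of the regular blocks. A vertex outside $O_J\cup N[B]$ is adjacent to a regular block, so it lies in $N[\Sigma]$. It follows that $O_J$ consists of $Q_0$, the vertices outside $N[B]\cup N[\Sigma]$, and $j$ vertices of each twin class.

The core is therefore the image of $O_J$ under a permutation that acts inside the twin classes. Such a permutation is an automorphism of $G'$, and it maps the spread solution to a spread solution. $\square$

We now turn to local search. The next lemma shows that a local change in a region without charges can be repaired locally.

**Lemma 4.** *Let $C$ be a coloring and let $b\in V(H)$. Suppose that all $J$-charges of $C$ in $D(b,r^+)$ are zero. Let $C'$ be a coloring that agrees with $C$ outside $D(b,r)$. Then $J$-insertions turn $C'$ into a coloring $C''$ that agrees with $C$ outside $D(b,r^+)$ and satisfies $|C''_J|\ge|C_J|$.*

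*If, in addition, every coloring $C''$ with $C''_J\supseteq C'_J$ has a positive $J$-charge in $D(b,r)$, then we can achieve $|C''_J|>|C_J|$.*

**Proof.** Recoloring a vertex $x$ of $H$ affects charges only in $D(x,2)$. Indeed, the charge of a vertex outside $O_J$ depends only on its own color. The charge of $v\in O_J$ depends only on the colors in $N[v]$ and in the sets $N[z]$ with $z\in N(v)\cap O_J$.

Suppose that after $k\le(p+2)^r$ insertions the current coloring $C''$ agrees with $C$ outside $D(b,r+3k)$. The charges of $C$ and $C''$ then agree outside $D(b,r+3k+2)$, and those of $C$ vanish inside this ball. By Lemma 1, the charges of $C''$ in the ball sum to $j(|C''_J|-|C_J|)$.

If the desired inequality does not yet hold, then either this sum is negative, or it is zero and has a positive term. In both cases the ball contains a vertex of negative charge. Insert this vertex by Lemma 2. The result agrees with $C$ outside $D(b,r+3k+3)$.

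Initially $|C'_J|\ge|C_J|-(p+2)^r$, and each insertion gains one vertex. Hence at most $(p+2)^r+1$ insertions are needed. $\square$

A witness supplies the positive charge. We use a familiar device from proofs of Brooks' theorem [10], that of giving two neighbors of a vertex the same color.

**Lemma 5.** *Let $s$ be the center of a chosen $J$-witness, and let $C$ be any coloring. There is a coloring $C'$, agreeing with $C$ outside $D(s,3)$, such that every coloring $C''$ with $C''_J\supseteq C'_J$ has a positive $J$-charge in $D(s,1)$.*

**Proof.** Uncolor $D(s,3)$. By (b), no vertex of $D(s,2)$ now has a colored neighbor, so any proper coloring of a subset of $D(s,2)$ can be added. We use only colors from $J$.

Suppose first that the witness is $\{s\}$. Color $O_J\cap D(s,2)$ greedily, which is possible since $G'[O_J]$ has maximum degree less than $j$. If $s$ has $j$ neighbors in $O_J$, two of them are nonadjacent, and we begin by giving these the same color. In either case a color remains for $s$, and we color $s$ as well.

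Let $C''_J\supseteq C'_J$. If $d_{O_J}(s)<j$, then $s$ has a positive charge. Otherwise take $v\in N(s)\cap O_J$. All of $N[v]\cap O_J$ lies in $C''_J$, so $d_Y(v)=0$. Whether $v$ is in $Z$ or in $R$, its charge is $d_X(v)\ge1$.

Suppose now that the witness is $\{s,s'\}$, with common neighborhood $P$ in $O_J$. Pick $u\in P$. Color $P\setminus\{u\}$ with $j-1$ colors, and give the last color to $s$ and $s'$. Let $C''_J\supseteq C'_J$. Then $u\in Y$, because $P\cup\{s\}$ is a clique of $j+1$ vertices. Also $s,s'\in X$ and $P\setminus\{u\}\subseteq R$. The charge of $u$ is thus at least $2+(j-1)-j=1$. $\square$

In the next two lemmas we assume that $K$ witnesses were chosen for every relevant set. We fix a coloring $C$ with $|C_i|\le c_i$ for all $i$.

A *move at* $b\in V(H)$ is a coloring $C'$ that agrees with $C$ outside $D(b,\rho)$. Its *vector* is $(|C'_i|-|C_i|)_{i=1}^p\in\Omega$. Since $H$ is an induced subgraph, moves at vertices whose pairwise distances in $H$ exceed $2\rho+1$ can be performed simultaneously, and their vectors add up.

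A vector is *frequent* if it is the vector of moves at $M$ or more different vertices. A vertex of $H$ is *ordinary* if all moves at it have frequent vectors. At most $M|\Omega|$ vertices of $H$ are not ordinary.

**Lemma 6.** *Let $\lambda\in\mathbb R^p$ be nonnegative, with relevant support. Then some move at an ordinary vertex has a vector $g$ with $\lambda\cdot g>0$.*

**Proof.** Suppose not. Write $\lambda$ as a combination, with positive coefficients, of the indicator vectors of a chain $\emptyset\ne J_1\subset\dots\subset J_h$, where $J_h$ is the support of $\lambda$. A move has $\lambda\cdot g>0$ whenever it increases one of the numbers $|C_{J_\ell}|$ and decreases none of them. Let $n_\ell$ be the number of vertices with nonzero $J_\ell$-charge in $C$.

Let $v$ have a negative $J_\ell$-charge, and suppose that the charges for $J_1,\dots,J_{\ell-1}$ all vanish in $D(v,\rho)$. Insert $v$ by Lemma 2. Then apply Lemma 4 to $J_{\ell-1},\dots,J_1$, in this order, with the radii $\rho_0,\rho_1,\dots$. Insertions for a smaller set never decrease the count for a larger one. Thus we obtain a move at $v$ with $\lambda\cdot g>0$, and so $v$ is not ordinary.

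Consequently, at most $M|\Omega|+\beta(n_1+\dots+n_{\ell-1})$ vertices have a negative $J_\ell$-charge. By Lemma 1, the $J_\ell$-charges are integers not smaller than $-p$, and their sum is nonpositive. Hence

$$n_\ell\le(p+1)\bigl(M|\Omega|+\beta(n_1+\dots+n_{\ell-1})\bigr).$$

By induction,

$$M|\Omega|+n_1+\dots+n_h\le((p+2)\beta)^hM|\Omega|<K. \tag{2}$$

By (a), the balls of radius $\rho$ around the centers of the $K$ chosen $J_h$-witnesses are disjoint. By (2), one of these centers, say $s$, is ordinary and has no nonzero charge in $D(s,\rho)$ for any of $J_1,\dots,J_h$.

Apply Lemma 5 at $s$. Next apply the second part of Lemma 4 to $J_h$, and then its first part to $J_{h-1},\dots,J_1$. There are at most $p$ stages, so all changes lie in $D(s,\rho)$. The resulting move increases $|C_{J_h}|$ and decreases none of the numbers $|C_{J_\ell}|$. This is a contradiction. $\square$

We need two standard consequences of Farkas' lemma [13], for a finite set $\Gamma\subset\mathbb Z^p$.

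(F1) If for every nonzero $\lambda\ge0$ some $g\in\Gamma$ has $\lambda\cdot g>0$, then some sum of vectors of $\Gamma$ is positive in all coordinates.

(F2) Suppose that $\Gamma$ lies in the hyperplane $\sum_i g_i=0$, and that for every nonconstant $\lambda$ some $g\in\Gamma$ has $\lambda\cdot g>0$. Then every rational vector in the hyperplane is a nonnegative rational combination of vectors of $\Gamma$.

**Lemma 7.** *If $|C_i|<c_i$, then by recoloring at most $L$ vertices we can enlarge $C_i$ without decreasing the size of any class.*

**Proof.** Any list of at most $\sigma$ frequent vectors can be realized by simultaneous moves, even together with one prescribed move. Indeed, when we place the moves one at a time, the earlier ones exclude at most $\sigma\beta<M$ vertices.

Suppose first that $\sum_k c_k<|V(G)|$. Then all nonempty sets are relevant. By Lemma 6 and (F1), a sum of at most $\sigma$ frequent vectors is positive in all coordinates, and the claim follows.

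Suppose now that $\sum_k c_k=|V(G)|$. Then $G=G'=H$, and the maximum degree is less than $p$. Any move at $b$ can therefore be completed by greedily coloring the uncolored vertices of $D(b,\rho)$. This decreases no coordinate of its vector, and it makes the sum of the coordinates nonnegative. Apply Lemma 6 to $\lambda-(\min_k\lambda_k)\mathbf 1$ and complete the move. We find that for every nonconstant $\lambda$ there is a frequent vector $g$ with

$$\sum_k g_k\ge0\qquad\text{and}\qquad\bigl(\lambda-(\min_k\lambda_k)\mathbf 1\bigr)\cdot g>0. \tag{3}$$

If some frequent vector has a positive coordinate sum, then this vector and (3) give the hypothesis of (F1), and we finish as before.

Otherwise, let $\Gamma$ be the set of frequent vectors with coordinate sum zero. By (3), it satisfies the hypothesis of (F2). Hence for each $g\in\Gamma$ there is an integer $t\ge1$ such that $-tg$ is a sum of vectors of $\Gamma$. Then $-g=-tg+(t-1)g$ is also such a sum.

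Some vertex is uncolored, and it can be given some color $k$. If $k=i$ we are done. If $k\ne i$, it suffices to show that $e_i-e_k$ is a sum of vectors of $\Gamma$. We can then combine the coloring of this vertex with at most $\sigma$ further moves, for a total vector $e_i$.

Since $k\neq i$, we have $p\ge2$, so the set $\{1\}$ is relevant. As $K>M|\Omega|$, one of its chosen witnesses has an ordinary center $s$. The set $N[s]$ is not a clique of $p$ vertices. Indeed, such a clique would be a component of $G$ with one vertex from each of $O_1,\dots,O_p$, and it could not contain the center of a witness of either kind. Thus $N(s)$ either has at most $p-2$ vertices, or has $p-1$ vertices of which two are nonadjacent.

Uncolor $D(s,2)$. Color $N(s)$ with the $p-2$ colors other than $i$ and $k$, and color the vertices at distance two from $s$ greedily. Now $s$ can take either $i$ or $k$. This gives two moves at $s$, with vectors $g,g'$ such that $g-g'=e_i-e_k$. Both vectors are frequent and have nonnegative coordinate sum, so both belong to $\Gamma$. Hence $e_i-e_k=g+(-g')$ is a sum of vectors of $\Gamma$. $\square$

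**Theorem 1.** *For every fixed $p$, Algorithm Spread runs in polynomial time and finds an exact coloring of every graph that has a spread solution. It therefore gives a $\frac12$-approximation for $p$ clusters of arbitrary given sizes. Unless P = NP, no polynomial algorithm has a ratio larger than $\frac12$ for any fixed $p\ge1$. For $p\ge3$ this remains true when $\sum_i c_i=n$.*

**Proof.** Every coloring that the algorithm returns is exact. A call performs $n^{O(L)}$ operations and recursive calls. In each recursive call either $p$ decreases, or we pass from an instance with $\sum_i c_i<|V(G)|$ to one with equality. The recursion depth is thus at most $2p$, and the running time is polynomial.

We prove success by induction along the recursion. Consider the sets $F,F'$ specified above. If $K$ witnesses were chosen for every relevant set, then by Lemma 7 the local search does not stop before it reaches an exact coloring. Otherwise, by Lemma 3, the algorithm tries a set $Q=O'_J$ that comes from a spread solution of $G'$. Both $G'[Q]$ and $G'-Q$ then have spread solutions for their respective sizes, so both recursive calls succeed.

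For the metric problem, we try every distance $\delta$, run the algorithm on the graph that joins points at distance less than $\delta/2$, and keep the best solution. The run with $\delta=opt$ succeeds.

For the hardness claims, take a graph and let $w=1$ on its edges and $w=2$ on all other pairs. A ratio larger than $\frac12$ distinguishes $opt=2$ from $opt=1$.

Add $p-1$ vertices adjacent to everything, and let $c_1=k\ge2$ and $c_2=\dots=c_p=1$. Then $opt=2$ exactly when the graph has an independent set of size $k$.

If instead the graph has $m\ge2$ vertices and we add $(p-1)m$ isolated vertices and let all $c_i=m$, then $opt=2$ exactly when the graph is $p$-colorable. This is NP-hard to decide for $p\ge3$. $\square$

## 3. Any number of clusters

In this section $p$ is part of the input. As before, we try all distances as candidates for $opt$, and analyze the correct one. The first algorithm shifts vertices along paths in the digraph of color classes used in [8,9].

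**Theorem 2.** *There is a $\frac13$-approximation algorithm, polynomial in $n$, for any number of clusters of arbitrary given sizes.*

**Proof.** Join two points if their distance is less than $opt/3$, and let $(O_1,\dots,O_p)$ be an optimal solution. Inequality (1) still holds. In addition, for every edge $\{u,x\}$, all distances in $N[u]\cup N[x]$ are less than $opt$. Hence

$$|(N[u]\cup N[x])\cap O_J|\le j. \tag{4}$$

Start with the empty coloring and maintain $|C_k|\le c_k$ for all $k$. Suppose that $|C_i|<c_i$. Form a digraph on $\{1,\dots,p\}$, with an arc from $k$ to $k'\neq k$ if some vertex of $C_k$ has no neighbor in $C_{k'}$. Let $J$ be the set of indices from which $i$ is reachable, including $i$ itself.

Suppose that some uncolored vertex has no neighbor in $C_k$, where $k\in J$. Put it in $C_k$, and move one vertex along each arc of a shortest path from $k$ to $i$. Each class on the path receives one vertex that has no neighbor among its old members. Thus $C_i$ grows by one and all other sizes are unchanged. At most $n$ such steps produce an exact coloring.

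It remains to show that such a vertex exists. If not, then by the definition of $J$ every vertex outside $C_J$ has a neighbor in each class with index in $J$. Let $X=C_J\setminus O_J$ and $Y=O_J\setminus C_J$, so that $|X|<|Y|$. For $u\in Y$ put $a(u)=d_{C_J\cap O_J}(u)$. Then

$$d_X(u)\ge j-a(u)\ge1,$$

where the last inequality follows from (1). If $x\in X$ is adjacent to $u$, then (4) gives $d_Y(x)\le j-a(u)\le d_X(u)$. Summing over the edges between $X$ and $Y$,

$$|Y|=\sum_{\{x,u\}}\frac1{d_X(u)}\le\sum_{\{x,u\}}\frac1{d_Y(x)}\le|X|,$$

which is a contradiction. $\square$

The second algorithm builds a nested family of vertex sets that is large at every level. In this respect it resembles the nested matchings of [7].

**Theorem 3.** *For any number of clusters, one can find in polynomial time disjoint clusters $C_1,\dots,C_p$ of value at least $opt/2$ such that*

$$|C_1|+\dots+|C_j|\ge c_1+\dots+c_j,\qquad j=1,\dots,p.$$

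**Proof.** Join two points if their distance is less than $opt/2$, and start with the empty coloring. For $j=p,p-1,\dots,1$, let $J=\{1,\dots,j\}$ and perform $J$-insertions as long as $|C_J|<c(J)$. By Lemmas 1 and 2 an insertion exists, and one can be found by trying every vertex and class. Each stage takes at most $n$ insertions, and it preserves the inequalities obtained in the earlier stages. $\square$

For exact sizes and unbounded $p$, any improvement on Theorem 2 would already give the ratio $\frac12$. To see this, take a graph with a spread solution, and let $w$ be its shortest-path metric truncated at 3. Then $opt=3$, and a solution of value greater than 1 is an exact coloring. Thus, unless P = NP, the best ratio of a polynomial algorithm for the unrestricted problem is either $\frac13$ or $\frac12$. We leave open which of the two it is.

## References

[1] R. Addanki, A. McGregor, A. Meliou, Z. Moumoulidou, Improved approximation and scalability for fair max-min diversification, in: Proc. ICDT 2022.

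[2] M. Ansari, S. Azizeddin, A. Bandari, P. Mahmoudkhan, H. Zarabi-Zadeh, Fair diversity maximization via local search, arXiv:2610.04404, 2026.

[3] M. Birken, A Hajnal–Szemerédi theorem for skewed colorings, arXiv:2609.18629, 2026.

[4] M.J. Brusco, J.D. Cradit, D. Steinley, Combining diversity and dispersion criteria for anticlustering: A bicriterion approach, *British J. Math. Statist. Psych.* 73 (2020) 375–396.

[5] E. Fernández, J. Kalcsics, S. Nickel, The maximum dispersion problem, *Omega* 41 (2013) 721–730.

[6] A. Hajnal, E. Szemerédi, Proof of a conjecture of P. Erdős, in: *Combinatorial Theory and its Applications*, North-Holland, Amsterdam, 1970, pp. 601–623.

[7] R. Hassin, S. Rubinstein, An improved approximation algorithm for the metric maximum clustering problem with given cluster sizes, *Inform. Process. Lett.* 98 (2006) 92–95.

[8] H.A. Kierstead, A.V. Kostochka, A short proof of the Hajnal–Szemerédi theorem on equitable colouring, *Combin. Probab. Comput.* 17 (2008) 265–270.

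[9] H.A. Kierstead, A.V. Kostochka, M. Mydlarz, E. Szemerédi, A fast algorithm for equitable coloring, *Combinatorica* 30 (2010) 217–224.

[10] L. Lovász, Three short proofs in graph theory, *J. Combin. Theory Ser. B* 19 (1975) 269–271.

[11] S. Mahabadi, S. Narayanan, V. Sivashankar, Local search for fair max-min diversification, arXiv:2609.36513, 2026.

[12] S.S. Ravi, D.J. Rosenkrantz, G.K. Tayi, Heuristic and special case algorithms for dispersion problems, *Oper. Res.* 42 (1994) 299–310.

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[14] N.K. Tran, L. Mu, M. Papenberg, G.W. Klau, Coloring for dispersion: A polynomial-time algorithm for cardinality-constrained 2-anticlustering, arXiv:2604.24285, 2026.

[15] C. Xu, M. Yang, An optimal algorithm for cardinality-constrained diameter partitioning, arXiv:2605.03431, 2026.
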